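# Nearly Tight Complexity of Finite-Sum Bilevel Optimization with Rough Inner Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

The single-loop method SBO-LSVRG finds a point with $\mathbb E\|\nabla\Phi\|^2\le\epsilon$ in $\mathcal O((m+n)^{2/3}/\epsilon)$ iterations for bilevel problems with $m$ outer components, $n$ inner components and a strongly convex inner problem. Its analysis assumes third-order smoothness, bounded update directions, and a Lipschitz Hessian for every inner component. We ask how far these three assumptions can be relaxed.

The first two can be removed without changing the method. The third cannot. Suppose that the component gradients and the *average* inner Hessian are Lipschitz, that the outer gradient in the inner variable is bounded along the solution map, and that the component Hessians have a modulus of continuity $\omega$. For fixed regularity constants, small $\epsilon$, $n\le1/\epsilon$ and unrestricted dimension, we prove that the optimal number of inner queries is
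$$\sup_{\sqrt\epsilon\le\ell\le1}\frac{\min\{n,\omega(\ell)^2/\epsilon\}}{\ell\sqrt\epsilon},$$
up to a factor $\mathcal O(\log^2(1/\epsilon))$. The lower bound holds for randomized algorithms that see derivatives of every order. The upper bound is attained by a single-loop method. In particular, for every non-Lipschitz modulus and every $n$, the full-batch cost $n/\epsilon$ is optimal up to a constant once $\epsilon$ is small enough.

## 1 Introduction

We study the finite-sum bilevel problem
$$\min_{x\in\mathbb R^d}\Phi(x)=F(y^\star(x),x),\qquad y^\star(x)=\arg\min_{y\in\mathbb R^p}G(y,x),\tag{StoBO}$$
where $F=\frac1m\sum_{j=1}^mF_j$ and $G=\frac1n\sum_{i=1}^nG_i$. Write $N=m+n$. A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon$.

The single-loop framework of Dagréou et al. (2022) adds a variable $v\in\mathbb R^p$ and updates $z=(y,v,x)$ by
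$$y^{t+1}=y^t-\rho\hat D_y^t,\qquad v^{t+1}=v^t-\rho\hat D_v^t,\qquad x^{t+1}=x^t-\gamma\hat D_x^t.\tag{1}$$
Here $\hat D^t$ estimates $D(z^t)=D^G(z^t)+D^F(z^t)$, where $D^G$ and $D^F$ are the averages of
$$D_i^G(z)=(\nabla_yG_i,\ \nabla^2_{yy}G_i\,v,\ \nabla^2_{xy}G_i\,v),\qquad D_j^F(z)=(0,\ \nabla_yF_j,\ \nabla_xF_j).$$

SBO-LSVRG (Anonymous, n.d.) takes $\hat D^t$ to be the loopless SVRG estimator of Kovalev et al. (2020). It has rate $\mathcal O(N^{2/3}/T)$ and memory $\mathcal O(d+p)$. Its hypotheses include conditions on the *averages* $F$ and $G$, a bound on the algorithm's own directions, and conditions on the *components*. Among the last is Lipschitz continuity of $\nabla^2_{yy}G_i$ and $\nabla^2_{xy}G_i$.

This component condition is easy to overlook, since smoothness of $\Phi$ depends only on the averages. Yet a sharply smoothed hinge loss has a Hessian that changes abruptly for each sample, while the average over well-spread samples can change slowly. We determine what such roughness costs.

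**Table 1:** Query complexity for $N\le1/\epsilon$. The last four rows count inner queries, and $\tilde\Theta$ hides $\log^2(1/\epsilon)$.

| Result | Component Hessians | Third-order smoothness | Complexity |
|---|---|---|---|
| SBO-LSVRG (Anonymous, n.d.) | Lipschitz | used, with bounded directions | $\mathcal O(N^{2/3}/\epsilon)$ |
| SRBA (Dagréou et al., 2024) | Lipschitz | used | $\mathcal O(\sqrt N/\epsilon)$ |
| SPABA (Chu et al., 2024) | Lipschitz | not used | $\mathcal O(\sqrt N/\epsilon)$ |
| SBO-LSVRG, **Theorem 3** | Lipschitz | not used | $\mathcal O(N^{2/3}/\epsilon)$ |
| **Corollary 1** | $\Lambda$-Lipschitz, $\Lambda\ge1$ | not assumed | $\tilde\Theta(\min\{n,\Lambda\sqrt n\}/\epsilon)$ |
| **Corollary 1** | $\nu$-Hölder, $\frac12\le\nu\le1$ | not assumed | $\tilde\Theta(\min\{n/\epsilon,\ n^{1-\frac1{2\nu}}\epsilon^{-\frac12-\frac1{2\nu}}\})$ |
| **Corollary 1** | $\nu$-Hölder, $0<\nu\le\frac12$ | not assumed | $\tilde\Theta(\min\{n,\epsilon^{\nu-1}\}/\epsilon)$ |
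| **Corollary 1** | only bounded | not assumed | $\Theta(n/\epsilon)$ |

**Contributions.** Under the assumptions of Section 2.1, we prove the following.

- a) A lower bound on the number of inner queries, for every modulus of continuity of the component Hessians. It holds for randomized algorithms in high dimension, with a scalar inner variable and identical outer components.
- b) A single-loop method that matches this bound up to $\log^2(1/\epsilon)$ when $n\le1/\epsilon$, using $\mathcal O((d+p)\log(1/\epsilon))$ memory.
- c) Even with third-order smoothness of the averages, no algorithm attains the complexity of SBO-LSVRG when the component Hessians are only $\nu$-Hölder with $\nu<1/2$.
- d) With Lipschitz component Hessians, SBO-LSVRG keeps its rate without third-order smoothness, bounded directions, momentum or projection.

## 2 Preliminary

### 2.1 Assumptions

We write $u=(y,x)$ and use Euclidean and operator norms. Let
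$$v^\star(x)=-[\nabla^2_{yy}G(y^\star(x),x)]^{-1}\nabla_yF(y^\star(x),x),\qquad z^\star(x)=(y^\star(x),v^\star(x),x).$$
Without loss of generality, $\mu\le1\le L$.

**Assumption 1 (Convexity and bounds).** *$G(\cdot,x)$ is $\mu$-strongly convex and $\|\nabla_yF(y^\star(x),x)\|\le C_F$ for all $x$. With $\Phi^{\inf}=\inf\Phi$, the initial point satisfies $\Phi(x^0)-\Phi^{\inf}+\|z^0-z^\star(x^0)\|^2\le\Delta$.*

**Assumption 2 (Smoothness).** *Each $G_i$ is twice continuously differentiable. Each $\nabla G_i$ and each $\nabla F_j$ is $L$-Lipschitz. The averaged blocks $\nabla^2_{yy}G$ and $\nabla^2_{xy}G$ are $L$-Lipschitz.*

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(\ell)/\ell$ is nonincreasing and $\omega(\ell)\ge\min\{1,\ell\}$. We set $\omega(0)=0$.

**Assumption 3 (Component Hessians).** *For all $i$ and both blocks $H\in\{\nabla^2_{yy}G_i,\nabla^2_{xy}G_i\}$, we have $\|H(u)-H(u')\|\le2L\,\omega(\|u-u'\|)$.*

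The choice $\omega(\ell)=\min\{1,\ell\}$ is the usual Lipschitz condition. The choice $\omega\equiv1$ adds nothing to Assumption 2.

The next condition collects the remaining smoothness assumed in the original analysis of SBO-LSVRG. We use it only to strengthen the lower bound.

**Assumption 4 (Higher-order smoothness).** *$\nabla^2G$, $\nabla^3G$ and $\nabla^2F$ exist and are $L$-Lipschitz.*

An *inner query* selects an index $i$ and a point $u$. In the lower bound it returns the value and all derivatives of $G_i$ at $u$. Our upper bounds use only $D_i^G(z)$. *Outer queries* to $F_j$ are defined in the same way.

In the upper bounds, $c$ and $C$ denote positive constants that depend only on $\mu,L,C_F$ and may change between lines. The notation $\mathcal O$ may also hide $\Delta$.

### 2.2 Useful Lemmas

**Lemma 1 (Regularity).** *Under Assumptions 1 and 2, $\|v^\star(x)\|\le C_F/\mu$ and $D(z^\star(x))=(0,0,\nabla\Phi(x))$. The maps $y^\star,v^\star,\nabla\Phi$ are $C$-Lipschitz. For all $z,z',\bar x$,*
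$$\|D(z)-D(z^\star(\bar x))\|\le C\|z-z^\star(\bar x)\|,\qquad\|D_j^F(z)-D_j^F(z')\|\le L\|z-z'\|.\tag{2}$$
*If Assumption 3 also holds, then*
$$\|D_i^G(z)-D_i^G(z')\|\le C\big(\|z-z'\|+\omega(\|z-z'\|)+\|v-v^\star(\bar x)\|\big).\tag{3}$$

We measure the errors of (1) against a running average, which is used only in the analysis:
$$\bar x^0=x^0,\qquad\bar x^{t+1}=\bar x^t+\rho(x^t-\bar x^t).$$
Define
$$e_x^t=\|x^t-\bar x^t\|,\qquad e_y^t=\|y^t-y^\star(\bar x^t)\|,\qquad e_v^t=\|v^t-v^\star(\bar x^t)\|,$$
$$R^t=\|\nabla\Phi(x^t)\|^2+(e_x^t)^2+(e_y^t)^2+(e_v^t)^2.$$
The point $\bar x^{t+1}$ does not depend on the noise of iteration $t$. For this reason we never need to differentiate $v^\star$.

**Lemma 2 (Descent).** *Under Assumptions 1 and 2, there are $\theta,\rho_0\in(0,1]$ and $A_x,A_y,A_v>0$, depending only on $\mu,L,C_F$, with the following property. Run (1) with $\rho\le\rho_0$ and $\gamma=\theta\rho$. Suppose $\hat D^t=D(z^t)+\beta^t+\zeta^t$, where $\beta^t$ and all iterates up to time $t$ are fixed under the conditional expectation $\mathbb E_t$, and $\mathbb E_t\zeta^t=0$. Put*
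$$\mathcal L^t=\Phi(x^t)-\Phi^{\inf}+\theta\big(A_x(e_x^t)^2+A_y(e_y^t)^2+A_v(e_v^t)^2\big).$$
*Then $\mathcal L^0\le C\Delta$, $\|D(z^t)\|^2\le CR^t$, and*
$$\mathbb E_t\mathcal L^{t+1}\le\mathcal L^t-c\rho R^t+C\rho\|\beta^t\|^2+C\rho^2\,\mathbb E_t\|\zeta^t\|^2.\tag{4}$$

## 3 Complexity Analysis

The complexity is governed by
$$Q(\ell)=\frac{\min\{n,\omega(\ell)^2/\epsilon\}}{\ell\sqrt\epsilon},\qquad Q_\omega(n,\epsilon)=\sup_{\sqrt\epsilon\le\ell\le1}Q(\ell).$$

To read this formula, consider a descent path of slope $\sqrt\epsilon$. It can have length $1/\sqrt\epsilon$, so it contains $1/(\ell\sqrt\epsilon)$ segments of length $\ell$. Across one segment a component Hessian can change by $\omega(\ell)$. Finding a signal of size $\sqrt\epsilon$ under that change takes $\min\{n,\omega(\ell)^2/\epsilon\}$ samples.

### 3.1 Lower Bound

**Theorem 1 (Lower bound).** *There are absolute constants $c,\epsilon_0>0$ such that the following holds. Fix a modulus $\omega$, integers $m,n,M\ge1$, an accuracy $\epsilon\le\epsilon_0$ and a scale $\ell\in[\sqrt\epsilon,1]$. There is a finite family of $C^\infty$ instances, with $p=1$ and $d=\mathcal O(Q(\ell)\log(M/\epsilon))$, such that:*

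1. *Every member satisfies Assumptions 1–3 with $\mu=\frac12$, $L=2$ and $C_F=\Delta=1$. Each $G_i(\cdot,x)$ is $\frac12$-strongly convex, all $F_j$ are equal, and $z^0=z^\star(x^0)$.*
2. *If $\ell\ge\epsilon^{1/4}$, every member also satisfies Assumption 4.*
3. *Suppose that, on every member, a randomized algorithm makes at most $M$ queries in total and at most $c\,Q(\ell)$ inner queries in expectation. Then on some member its output satisfies $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge2\epsilon$.*

The number $M$ affects only the dimension, so additional outer queries do not help. Memory and computation are unrestricted.

The instance is a chain of hidden directions. The outer function contains no information about the next direction. That direction is spread over the mixed Hessians $\nabla^2_{xy}G_i$, whose average is small and smooth.

### 3.2 A Matching Single-Loop Method

A single snapshot treats all distances alike. Since $Q_\omega$ involves every scale, we keep one snapshot per dyadic scale. For $t\ge1$, let $2^{k(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{k(t)}$.

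**Algorithm 1** (Dyadic snapshots for (StoBO))

*Parameters:* $T=2^J$, $\rho=\rho_0$, $\gamma=\theta\rho_0$, a constant $C_*\ge1$, and, for $0\le k<J$,
$$\ell_k=2^k/\sqrt T,\qquad b_k=\big\lceil C_*J\,(4^k+T\omega(\ell_k)^2)\big\rceil,\qquad b_k'=\lceil C_*J4^k\rceil.$$

For $t=0,\dots,T-1$:

1. If $t=0$ or $b_{k(t)}\ge n$, set $g^t=D^G(z^t)$. Otherwise draw a list $I_t$ of $b_{k(t)}$ independent uniform indices and set
$$g^t=g^{t^-}+\frac1{b_{k(t)}}\sum_{i\in I_t}\big(D_i^G(z^t)-D_i^G(z^{t^-})\big).$$
2. Compute $g'^t$ by the same rule, with $(D^F,m,b')$ in place of $(D^G,n,b)$.
3. Apply (1) with $\hat D^t=g^t+g'^t$.

Return a uniformly random point among $x^0,\dots,x^{T-1}$.

**Theorem 2 (Upper bound).** *Let Assumptions 1–3 hold and $\epsilon\le1/2$. For a sufficiently large constant $C_*$ and a suitable $T=\Theta(1/\epsilon)$, Algorithm 1 returns an $\epsilon$-stationary point. It makes*
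$$\mathcal O\Big(n+\frac{\sqrt n}\epsilon\log\frac1\epsilon+Q_\omega(n,\epsilon)\log^2\frac1\epsilon\Big)\ \text{ inner and }\ \mathcal O\Big(m+\frac{\sqrt m}\epsilon\log\frac1\epsilon\Big)\ \text{ outer queries},$$
*and stores $\mathcal O((d+p)\log(1/\epsilon))$ numbers.*

For the corollaries, fix $\mu\le\frac12$, $L\ge2$ and $C_F,\Delta\ge1$, and let $\epsilon\le\epsilon_0$. The *inner complexity* of a class of problems is the least worst-case expected number of inner queries needed for $\epsilon$-stationarity, over all dimensions. We consider algorithms whose total number of queries has some finite bound independent of the dimension.

**Corollary 1 (Nearly tight complexity).** *Under Assumptions 1–3 with $n\le1/\epsilon$, the inner complexity is $\Omega(Q_\omega)$ and $\mathcal O(Q_\omega\log^2(1/\epsilon))$. The moduli $\min\{1,\Lambda\ell\}$, $\min\{1,\ell^\nu\}$ and $1$ give the last four rows of Table 1.*

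The Hölder case changes character at $\nu=1/2$. Below this value the shortest scale $\sqrt\epsilon$ is always a hardest one. Above it, the hardest scale is $\max\{\sqrt\epsilon,(n\epsilon)^{1/(2\nu)}\}$.

**Corollary 2 (When full batches are optimal).** *Under Assumptions 1–3, the inner complexity is $\Theta(n/\epsilon)$ whenever $n\le\omega(\sqrt\epsilon)^2/\epsilon$. If $\omega(\ell)/\ell\to\infty$ as $\ell\to0$, this applies to every $n$ once $\epsilon$ is small enough.*

**Corollary 3 (Smoother averages do not restore the rate).** *Let $\omega(\ell)=\min\{1,\ell^\nu\}$ with $0\le\nu<1$, $m=1$ and $n=\lceil\epsilon^{\nu/2-1}\rceil$. Under Assumptions 1–4, the inner complexity is $\Omega(\epsilon^{\nu/2-7/4})$. This is polynomially larger than $N+\sqrt N/\epsilon$. If $\nu<1/2$, it is also polynomially larger than $N+N^{2/3}/\epsilon$.*

### 3.3 SBO-LSVRG under Fewer Assumptions

SBO-LSVRG keeps two snapshots, initialized at $w^0=w'^0=z^0$. It draws independent uniform indices $i,j$ and uses
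$$\hat D^t=D_i^G(z^t)-D_i^G(w^t)+D^G(w^t)+D_j^F(z^t)-D_j^F(w'^t)+D^F(w'^t).$$
Independently of these indices, it sets $w^{t+1}=z^t$ with probability $1/n$ and $w'^{t+1}=z^t$ with probability $1/m$. Otherwise the snapshots are kept. The expected cost per iteration is $\mathcal O(1)$.

The original analysis assumes $\mathbb E_t\|\hat D_x^t\|^2\le B_x^2$ for all $t$. This can fail even for quadratics. Take
$$G=y^2/2,\qquad F_1=3x^2/2,\qquad F_2=-x^2/2,\qquad x^0=1.$$
With positive probability, the first $t$ iterations all draw $j=2$ and keep $w'$. Then $x^t=2-(1+\gamma)^t$. Since $\mathbb E_t\|\hat D_x^t\|^2\ge(x^t)^2$, no finite $B_x$ exists for any constant $\gamma>0$.

**Theorem 3 (Convergence of SBO-LSVRG).** *Let Assumptions 1–3 hold with $\omega(\ell)=\min\{1,\ell\}$. For a sufficiently small constant $\rho_1$, SBO-LSVRG with $\rho=\rho_1N^{-2/3}$ and $\gamma=\theta\rho$ satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(x^t)\|^2\le\frac{C\Delta N^{2/3}}T.$$
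*If also $\|\nabla\Phi\|^2\ge2\mu_\Phi(\Phi-\Phi^{\inf})$ everywhere, then*
$$\mathbb E\Phi(x^T)-\Phi^{\inf}\le C\Delta\big(1-c\min\{\mu_\Phi N^{-2/3},N^{-1}\}\big)^T.$$

## 4 Related Works

**Upper bounds.** SABA (Dagréou et al., 2022) and SRBA (Dagréou et al., 2024) obtain their stated rates under higher-order smoothness. Chen et al. (2024) avoid it in the streaming setting by averaging the outer direction. Chu et al. (2024) do the same for SABA, and reach $\sqrt N/\epsilon$ with SPABA. These finite-sum results assume Lipschitz component Hessians, at least in mean square.

Theorem 3 leaves the algorithm unchanged and moves the averaging into the proof. Related single-loop analyses include Y. Zhou et al. (2026) for streaming problems and arXiv:2612.27908 for Hessian-free methods. Our treatment of the snapshot error follows Reddi et al. (2016) and Dagréou et al. (2022). Algorithm 1 adapts the nested estimator of D. Zhou et al. (2018), arranged on a binary tree as in Arora et al. (2023).

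**Lower bounds.** For single-level sums, the bound $\Omega(\sqrt n/\epsilon)$ is due to Fang et al. (2018) under mean-square smoothness and to Peng et al. (2026) under individual smoothness. In the finite-sum bilevel bounds of Dagréou et al. (2024) and Q. Zhou & Niu (2026), the square-root term involves the number of outer components. Theorem 1 concerns the inner components and reaches $n/\epsilon$.

The closest bilevel work is Kwon et al. (2024). They prove streaming lower bounds for first-order $y^\star$-aware oracles, including $\Omega(\epsilon^{-2})$ in our normalization when the stochastic gradients are Lipschitz. Pan & Yang (2026) give further streaming first-order bounds. Our model allows samples to be reused and Hessians to be observed, and it resolves the dependence on $n$ and $\omega$.

Our construction borrows four ideas:

- the chain and soft projection of Carmon et al. (2020);
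- the switch that selects the last active link, from Arjevani et al. (2023);
- the clipped scalar inner variable of Kwon et al. (2024);
- spreading a weak signal over all components, as in Peng et al. (2026).

## 5 Future Work

Three questions remain open here. We do not know whether Theorem 1 is tight under Assumption 4. For $n>1/\epsilon$, the terms $n+\sqrt n/\epsilon$ in Theorem 2 are not always matched by Theorem 1. We also do not determine the dependence on the condition number, or whether the logarithmic factors are needed.

## 6 Conclusion

The rate of SBO-LSVRG needs neither third-order smoothness nor bounded directions, but it does need regular component Hessians. Under Assumptions 1–3 with $n\le1/\epsilon$, their modulus of continuity determines the inner complexity up to logarithms.

## References

Anonymous. Efficient fully single-loop variance reduced methods for stochastic bilevel optimization. Manuscript under double-blind review, n.d.

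Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

X. Chen, T. Xiao, and K. Balasubramanian. Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions. *JMLR*, 2024.

T. Chu, D. Xu, W. Yao, and J. Zhang. SPABA: A single-loop and probabilistic stochastic bilevel algorithm achieving optimal sample complexity. *ICML*, 2024.

M. Dagréou, P. Ablin, S. Vaiter, and T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*, 2022.

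M. Dagréou, T. Moreau, S. Vaiter, and P. Ablin. A lower bound and a near-optimal algorithm for bilevel empirical risk minimization. *AISTATS*, 2024.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

D. Kovalev, S. Horváth, and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.

J. Kwon, D. Kwon, and H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. *ICML*, 2024.

L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

S. Reddi, A. Hefny, S. Sra, B. Póczos, and A. Smola. Stochastic variance reduction for nonconvex optimization. *ICML*, 2016.

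*Surrogate tracking for single-loop Hessian-free bilevel optimization: Sharp $\kappa^4$ scaling and tight step sizes.* arXiv:2612.27908, 2026.

D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

Q. Zhou and S. Niu. Accelerating finite-sum bilevel optimization with fully first-order oracles. arXiv:2610.24538, 2026.

Y. Zhou, L. Luo, G. Dai, and H. Ye. On the convergence of single-loop stochastic bilevel optimization with approximate implicit differentiation. arXiv:2602.23633, 2026.

## A Basic Facts

**Moduli.** The two monotonicity properties of $\omega$ give, for $\delta\ge0$ and $\ell>0$,
$$\omega(\ell)\min\{1,\delta/\ell\}\le\omega(\delta)\le\omega(\ell)\max\{1,\delta/\ell\}.\tag{5}$$

**Convexity of the square.** For $0<\mu\rho\le1$,
$$((1-\mu\rho)e+\rho r)^2\le(1-\mu\rho)e^2+\rho r^2/\mu.\tag{6}$$

**Hoeffding's inequality.** For independent uniform signs $\sigma_i$ and $s>0$,
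$$\mathbb P\Big(\sum_ia_i\sigma_i\ge s\Big)\le\exp\Big(-\frac{s^2}{2\sum_ia_i^2}\Big).$$

**Polarization.** If all $i$-th derivatives of a function along unit directions are bounded by $A$, then its $i$-th derivative tensor has norm at most $C_iA$. The constant $C_i$ does not depend on the dimension.

## B Missing Proofs

### B.1 Proof of Lemma 1

Strong convexity gives the bound on $v^\star$. The implicit function theorem shows that $y^\star$ is $(L/\mu)$-Lipschitz and that $D(z^\star(x))=(0,0,\nabla\Phi(x))$.

For any Hessian block $H$,
$$H(u)v-H(u')v'=H(u')(v-v')+(H(u)-H(u'))v.\tag{7}$$
Apply (7) to the blocks of $G$, taking $(u,v)$ from $z^\star(\bar x)$. Since $v^\star$ is bounded, this gives the first inequality in (2). The second follows from Assumption 2.

For (3), apply (7) to the blocks of $G_i$ and split the final factor as $v=v^\star(\bar x)+(v-v^\star(\bar x))$. Use Assumption 3 on the first part and $\|H(u)-H(u')\|\le2L$ on the second.

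Finally, put $u=(y^\star(x),x)$, $u'=(y^\star(x'),x')$ and $H=\nabla^2_{yy}G$. Then
$$H(u')(v^\star(x)-v^\star(x'))=(H(u')-H(u))v^\star(x)+\nabla_yF(u')-\nabla_yF(u).$$
Hence $v^\star$ is Lipschitz. By (2), so is $\nabla\Phi$. ∎

### B.2 Proof of Lemma 2

Drop the index $t$, write $+$ for $t+1$, and put $E^2=e_x^2+e_y^2+e_v^2=\|z-z^\star(\bar x)\|^2$. Lemma 1 gives
$$\|D(z)\|^2\le CR,\qquad\|D_x(z)-\nabla\Phi(x)\|\le CE.$$
Let $L_\Phi$ be the Lipschitz constant of $\nabla\Phi$, and take $\rho_0=1/\max\{L,L_\Phi\}$.

**STEP 1: Bound the conditional means.** We have $\|I-\rho\nabla^2_{yy}G\|\le1-\mu\rho$ and $\|\bar x^+-\bar x\|=\rho e_x$. Also
$$x^+-\bar x^+=(1-\rho)(x-\bar x)-\theta\rho\hat D_x,$$
$$v-\rho D_v(z)-v^\star(\bar x)=(I-\rho\nabla^2_{yy}G(y,x))(v-v^\star(\bar x))-\rho D_v(y,v^\star(\bar x),x).$$
By (2), $\|D_v(y,v^\star(\bar x),x)\|\le C(e_x+e_y)$. For the $y$-update, replacing $x$ by $\bar x$ costs $\rho Le_x$, and a gradient step on $G(\cdot,\bar x)$ contracts toward $y^\star(\bar x)$. Since $y^\star$ and $v^\star$ are Lipschitz,
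$$\begin{aligned}
\|\mathbb E_tx^+-\bar x^+\|&\le(1-\mu\rho)e_x+\theta\rho(C\sqrt R+\|\beta\|),\\
\|\mathbb E_ty^+-y^\star(\bar x^+)\|&\le(1-\mu\rho)e_y+\rho(Ce_x+\|\beta\|),\\
\|\mathbb E_tv^+-v^\star(\bar x^+)\|&\le(1-\mu\rho)e_v+\rho(Ce_x+Ce_y+\|\beta\|).
\end{aligned}$$

**STEP 2: Add the variances.** Let $W=\rho\|\beta\|^2+\rho^2\mathbb E_t\|\zeta\|^2$. The point $\bar x^+$ is fixed under $\mathbb E_t$. Hence (6) and the bias–variance decomposition give the first three inequalities below, with a constant $C_0$ independent of $\theta\le1$:
$$\begin{aligned}
\mathbb E_t(e_x^+)^2&\le(1-\mu\rho)e_x^2+C_0\theta^2\rho R+C_0W,\\
\mathbb E_t(e_y^+)^2&\le(1-\mu\rho)e_y^2+C_0\rho e_x^2+C_0W,\\
\mathbb E_t(e_v^+)^2&\le(1-\mu\rho)e_v^2+C_0\rho(e_x^2+e_y^2)+C_0W,\\
\mathbb E_t\Phi(x^+)&\le\Phi(x)-\tfrac12\theta\rho\|\nabla\Phi(x)\|^2+C_0\theta\rho E^2+C_0W.
\end{aligned}$$
The fourth follows from smoothness and $\gamma L_\Phi\le1$. Indeed, with $g=D_x(z)+\beta_x$,
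$$\mathbb E_t\Phi(x^+)\le\Phi(x)-\tfrac\gamma2\|\nabla\Phi(x)\|^2+\tfrac\gamma2\|g-\nabla\Phi(x)\|^2+\tfrac{L_\Phi\gamma^2}2\mathbb E_t\|\zeta\|^2.$$

**STEP 3: Choose the weights.** Define successively
$$\mu A_v=C_0+1,\qquad\mu A_y=C_0+1+C_0A_v,\qquad\mu A_x=C_0+1+C_0(A_v+A_y).$$
Adding the four inequalities with these weights gives
$$\mathbb E_t\mathcal L^+\le\mathcal L-\theta\rho\big(\tfrac12\|\nabla\Phi(x)\|^2+E^2\big)+C_0A_x\theta^3\rho R+CW.$$
The choice $\theta=\min\{1,(4C_0A_x)^{-1/2}\}$ proves (4). The bound on $\mathcal L^0$ follows from $\bar x^0=x^0$ and Assumption 1. ∎

### B.3 Proof of Theorem 1

All constants in this proof are absolute.

**STEP 1: Build the chain at unit scale.** Fix integers $K,q,d_0\ge1$ with $q\le n$. Split $x$ into $K$ blocks $x_k\in\mathbb R^{qd_0}$, and split each block into $q$ groups of $d_0$ coordinates.

Let $\xi_{k,r}$ be supported on group $r$ of block $k$, with independent uniform entries $\pm1/\sqrt{d_0}$. For each $k$, the vectors $\xi_{k,1},\dots,\xi_{k,q}$ are orthonormal. Hence $\bar\xi_k=q^{-1/2}\sum_r\xi_{k,r}$ is a unit vector. Put
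$$s_{k,r}(x)=\frac{\sqrt q\,\langle\xi_{k,r},x_k\rangle}{\sqrt{1+\|x_k\|^2}},\qquad s_k(x)=\frac1q\sum_rs_{k,r}(x)=\frac{\langle\bar\xi_k,x_k\rangle}{\sqrt{1+\|x_k\|^2}}\in(-1,1).$$

Fix a smooth nondecreasing function $\Psi_0$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. Set $\Psi=\Psi_0^2$, $c_1=1+2\max\Psi'$ and $\lambda=1/(256c_1)$. Define
$$\psi_0=1,\qquad\psi_k=\Psi(s_k),\qquad\Sigma_k=\sum_{j=k}^K\psi_j,\qquad\pi_k=\psi_{k-1}\big(1-\Psi(\Sigma_k)\big),$$
and
$$U=-\sum_{k=1}^K\psi_{k-1}(1+s_k)+\frac\lambda2\|x\|^2,\qquad B_r=-\sum_{k=1}^K\pi_ks_{k,r},\qquad B=\frac1q\sum_rB_r=-\sum_{k=1}^K\pi_ks_k.$$
We have $U(0)=-1$, $U\ge-2K$ and $B(0)=0$.

**Lemma 3.** *For all choices of signs:*

*(i) $|B|\le2$. Also $\|\nabla^iB\|\le C$ and $\|\nabla^iB_r\|\le C\sqrt q$ for $0\le i\le4$, and $\|\nabla^iU\|\le C$ for $i=2,3$.*

*(ii) If $s_K(x)<3/4$, then $\|\nabla U(x)\|\ge\lambda$.*

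*Proof.* (i) Let $f^{(i)}$ denote the $i$-th derivative of $f$ along a unit direction $h=(h_1,\dots,h_K)$.

For a unit vector $\xi$, the function $w\mapsto\langle\xi,w\rangle/\sqrt{1+\|w\|^2}$ has bounded derivatives of each order. The bounds are independent of the dimension, because a line and $\xi$ lie in a common subspace of dimension at most three. Thus, for $0\le i\le4$,
$$|s_k^{(i)}|+|\psi_k^{(i)}|\le C\|h_k\|^i,\qquad|s_{k,r}^{(i)}|\le C\sqrt q\,\|h_k\|^i.$$
Since $\Psi=\Psi_0^2$, we also have $|\psi_k^{(1)}|\le C\sqrt{\psi_k}\,\|h_k\|$.

Let $k_0\ge1$ be the least index with $\Sigma_{k_0}\le1$. For $k<k_0$, the weight $\pi_k$ vanishes near $x$. Moreover $\sum_{k\ge k_0-1}\psi_k\le2$, which gives $|B|\le2$ and
$$\sum_{k\ge k_0-1}|\psi_k^{(i)}|\le C\qquad(0\le i\le4).\tag{8}$$
Here the case $i=1$ uses Cauchy–Schwarz, and the cases $i\ge2$ use $\sum_k\|h_k\|^i\le1$.

By (8), the derivatives of $\Psi(\Sigma_k)$ up to order four are bounded uniformly over $k\ge k_0$. Leibniz' rule and (8) now bound $B^{(i)}$ by $C$ and $B_r^{(i)}$ by $C\sqrt q$.

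For $i=2,3$, with $h_0=0$, we have $|U^{(i)}|\le\lambda+C\sum_k(\|h_{k-1}\|+\|h_k\|)^i$, which is bounded. Polarization completes (i).

(ii) Let $k$ be the first index with $s:=s_k<3/4$, so that $\psi_{k-1}=1$. Put $W=\sqrt{1+\|x_k\|^2}$ and $\varrho=x_k/W$. The gradient of $U$ in block $k$ is
$$g=-\frac\alpha W(\bar\xi_k-s\varrho)+\lambda W\varrho,\qquad\alpha=1+\Psi'(s)(1+s_{k+1})\in[1,c_1],$$
with $\alpha=1$ if $k=K$. Therefore
$$\langle g,\varrho\rangle=-\frac{\alpha s}{W^3}+\lambda\Big(W-\frac1W\Big),\qquad-\langle g,\bar\xi_k\rangle=\frac\alpha W(1-s^2)-\lambda Ws.$$
Let $W_0=\sqrt{32c_1}\ge2$, so that $\lambda=1/(8W_0^2)$. There are three cases.

- If $W\ge W_0$, then $\langle g,\varrho\rangle\ge\frac34\lambda W_0-c_1/W_0^3=\frac1{16W_0}\ge\lambda$.
- If $W\le W_0$ and $s\ge0$, then $-\langle g,\bar\xi_k\rangle\ge\frac7{16W_0}-\frac1{8W_0}\ge\lambda$.
- If $W\le W_0$ and $s<0$, then $-\langle g,\bar\xi_k\rangle\ge\lambda(1-s^2+|s|)\ge\lambda$.

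Both $\varrho$ and $\bar\xi_k$ have norm at most one, so $\|g\|\ge\lambda$. ∎

**STEP 2: Embed the chain in a bilevel problem.** Assign the first $q\lfloor n/q\rfloor$ indices $i$ evenly to labels $r(i)\in\{1,\dots,q\}$. Give these indices the weight $\kappa_i=n/(q\lfloor n/q\rfloor)\le2$. Give the remaining indices the weight $\kappa_i=0$ and the label $r(i)=1$. Then $\frac1n\sum_i\kappa_iB_{r(i)}=B$.

Fix a smooth compactly supported function $\chi$ with $\chi(y)=y$ on $[-1,1]$. For $a,\tau>0$, define
$$G_i(y,x)=\frac{y^2}2-a\tau^2\kappa_i\,\chi(y/\tau)\,B_{r(i)}(x/\tau),\qquad F_j(y,x)=y+a\tau\,(U-B)(x/\tau).$$

By Lemma 3, there is a constant $C_1\ge1$ such that:

- the second and third derivatives of $\kappa_i\chi(y)B_{r(i)}(x)$ have norm at most $C_1\sqrt q$;
- the derivatives of orders two to four of $\chi(y)B(x)$ have norm at most $C_1$;
- the second and third derivatives of $U-B$ have norm at most $C_1$.

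Put $C_2=4C_1/\lambda$ and choose
$$a=\frac{2\sqrt\epsilon}\lambda,\qquad\tau=C_2\ell,\qquad q=\max\Big\{1,\Big\lfloor\min\Big\{n,\frac{\omega(\ell)^2}{C_2^2\epsilon}\Big\}\Big\rfloor\Big\},\qquad K=\Big\lfloor\frac1{2a\tau}\Big\rfloor.$$
Take $\epsilon_0$ so small that $C_2\sqrt\epsilon\le1$ and $a\tau\le1/2$. Since $\omega(\ell)^2\ge\ell^2\ge\epsilon$, the product $Kq$ is within absolute constant factors of $Q(\ell)$.

We claim that
$$2C_1a\sqrt q=C_2\sqrt{\epsilon q}\le\omega(\tau)\le1.\tag{9}$$
If $q>1$, this follows from the definition of $q$ and $\omega(\ell)\le\omega(\tau)$. If $q=1$, it follows from $\omega(\tau)\ge\min\{1,C_2\ell\}\ge C_2\sqrt\epsilon$.

*Components.* By (9), $\|\nabla^2G_i-\operatorname{diag}(1,0)\|\le1/2$. Hence $G_i$ is $\frac12$-strongly convex in $y$ and has a $2$-Lipschitz gradient. For $\delta=\|u-u'\|$, inequalities (9) and (5) give
$$\|\nabla^2G_i(u)-\nabla^2G_i(u')\|\le C_1a\sqrt q\,\min\{2,\delta/\tau\}\le\omega(\tau)\min\{1,\delta/\tau\}\le\omega(\delta).$$

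*Averages.* We have $\|\nabla^3G\|,\|\nabla^2F\|\le C_1a/\tau\le1$. If $\ell\ge\epsilon^{1/4}$, we also have $\|\nabla^4G\|,\|\nabla^3F\|\le C_1a/\tau^2\le1$.

*Value function.* Since $a|B|\le2a\le1$, the point $y=a\tau B(x/\tau)$ satisfies $|y|\le\tau$ and solves $\nabla_yG=0$. Thus
$$y^\star(x)=a\tau B(x/\tau),\qquad v^\star(x)=-1,\qquad\Phi(x)=a\tau\,U(x/\tau).$$
Take $z^0=(0,-1,0)=z^\star(0)$. Then $\Phi(0)-\Phi^{\inf}\le2Ka\tau\le1$, and $\nabla_yF=1$. This proves parts 1 and 2. Lemma 3(ii) also gives
$$s_K(x/\tau)<3/4\quad\Longrightarrow\quad\|\nabla\Phi(x)\|^2\ge a^2\lambda^2=4\epsilon.\tag{10}$$

**STEP 3: Identify what a query reveals.** For $1\le k\le K$, the *$k$-truncation* of a function above is obtained by replacing $\psi_k,\dots,\psi_K$ by zero. After truncation, $\pi_k=\psi_{k-1}$ and $\pi_j=0$ for $j>k$. So $B_r$ and $U-B$ become, respectively,
$$-\sum_{j<k}\pi_js_{j,r}-\psi_{k-1}s_{k,r}\qquad\text{and}\qquad-\sum_{j<k}\big[\psi_{j-1}(1+s_j)-\pi_js_j\big]-\psi_{k-1}+\frac\lambda2\|x\|^2.$$
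The truncated $F$ therefore depends only on the signs in blocks before $k$. The truncated $G_i$ depends only on those signs and on $\xi_{k,r(i)}$.

Call $(y,x)$ *good for $k$* if $s_j(x/\tau)<1/2$ for all $j\ge k$. Near such a point, every function coincides with its $k$-truncation. In particular, their values and all their derivatives agree there.

**STEP 4: Bound the progress of the algorithm.** Let $P=\lfloor q/16\rfloor+1$. We simulate the algorithm in phases $k=1,\dots,K$, each containing $P$ inner queries.

During phase $k$, all queries are answered using the $k$-truncations. An inner query to $G_i$ reveals $\xi_{k,r(i)}$ after the query point has been chosen. At the end of the phase, all of block $k$ is revealed. We stop at the output, at the end of phase $K$, or at the first query point that is not good for its phase.

By Step 3, every answer is a function of the revealed signs. The choice of what to reveal next depends only on those signs and on the algorithm's randomness. Hence, conditionally on both, the unrevealed signs remain independent and uniform.

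Consider a query or output point chosen in phase $k$, and fix $j\ge k$. At most $P-1\le q/16$ vectors of block $j$ have been revealed. By orthonormality, they contribute at most $\sqrt{(P-1)/q}\le1/4$ to $s_j$.

The rest of $s_j$ is a sum of independent signs whose squared coefficients total at most $1/d_0$. By Hoeffding's inequality, it is at least $1/4$ with conditional probability at most $e^{-d_0/32}$. Choose
$$d_0=\lceil32\log(4K(M+1))\rceil.$$
A union bound shows that, with probability at least $3/4$, every point in the simulation is good for its phase. On this event the simulated and real runs coincide until the simulation stops. The dimension $d=Kqd_0$ has the stated order.

Suppose now that the expected number of inner queries is at most $Kq/64\le KP/4$. By Markov's inequality, the real run makes fewer than $KP$ inner queries with probability at least $3/4$.

With probability at least $1/2$, both events occur. The output is then chosen in some phase $k\le K$ and is good for that phase, so $s_K(\hat x/\tau)<1/2$. By (10), the average of $\mathbb E\|\nabla\Phi(\hat x)\|^2$ over the signs is at least $2\epsilon$. Some choice of signs attains this bound. Since $Kq/64\ge c\,Q(\ell)$, part 3 follows. ∎

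### B.4 Proof of Theorem 2

All random variables in Algorithm 1 take finitely many values, so all expectations below are finite. Let $\beta^t=\hat D^t-D(z^t)$, and define
$$\mathcal E=\sum_{t<T}\mathbb E\|\beta^t\|^2,\qquad\mathcal R=\sum_{t<T}\mathbb ER^t,\qquad\mathcal V=\sum_{t<T}\mathbb E\|z^{t+1}-z^t\|^2.$$
Since $\|D(z^t)\|^2\le CR^t$, we have $\mathcal V\le C(\mathcal R+\mathcal E)$.

**STEP 1: Bound the estimation error.** Let $\eta^t=g^t-D^G(z^t)$. At a full evaluation, $\eta^t=0$, and we set $\phi^t=0$. Otherwise $\eta^t=\eta^{t^-}+\phi^t$, where $\phi^t$ has mean zero given everything before the samples of iteration $t$. In both cases,
$$\mathbb E\|\eta^t\|^2\le\mathbb E\|\eta^{t^-}\|^2+\mathbb E\|\phi^t\|^2\qquad(t\ge1).$$
An index $t\ge1$ occurs in the sequence $t',(t')^-,((t')^-)^-,\dots$ exactly when $t\le t'<t+2^{k(t)}$. Therefore
$$\sum_{t<T}\mathbb E\|\eta^t\|^2\le\sum_{1\le t<T}2^{k(t)}\,\mathbb E\|\phi^t\|^2.\tag{11}$$

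Fix $t$ with $k(t)=k$, and put $\delta_t=\|z^t-z^{t^-}\|$. By (5),
$$\omega(\delta_t)^2\le\omega(\ell_k)^2\,(1+T4^{-k}\delta_t^2).$$
Using (3) with $\bar x=\bar x^t$, and then the definition of $b_k$, we obtain
$$\mathbb E\|\phi^t\|^2\le\frac C{b_k}\mathbb E\big[\delta_t^2+\omega(\delta_t)^2+R^t\big]\le\frac C{C_*J}\mathbb E\Big[4^{-k}\delta_t^2+\frac1T+4^{-k}R^t\Big].$$

Cauchy–Schwarz gives $\delta_t^2\le2^k\sum_{t^-\le t'<t}\|z^{t'+1}-z^{t'}\|^2$. There are $T/2^{k+1}$ indices with $k(t)=k$, and their intervals $[t^-,t)$ are disjoint. Hence level $k$ contributes at most $\frac C{C_*J}(\mathcal V+1+\mathcal R)$ to (11).

The outer estimator satisfies the same bound, by the second inequality in (2). Summing over the $J$ levels gives
$$\mathcal E\le\frac C{C_*}(1+\mathcal R+\mathcal E).\tag{12}$$

**STEP 2: Apply the descent lemma.** Condition on the samples of iteration $t$ as well as on the past, and use Lemma 2 with $\zeta^t=0$. Summing (4) gives $\mathcal R\le C(\Delta+\mathcal E)$.

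For a large enough constant $C_*$, this and (12) imply $\mathcal R\le C(1+\Delta)$, where we may take $C\ge1$. Let $T$ be the least power of two with $T\ge C(1+\Delta)/\epsilon$. The output is then $\epsilon$-stationary.

**STEP 3: Count queries and memory.** The number of inner queries is at most
$$n+\sum_{k<J}\frac T{2^k}\min\{n,b_k\}\le n+CJ\sum_{k<J}\frac T{2^k}\Big(\min\{n,4^k\}+\min\{n,T\omega(\ell_k)^2\}\Big).$$
The first part of the sum is $\mathcal O(T\sqrt n)$, by splitting at $2^k=\sqrt n$.

For the second part, note that $T/2^k=\sqrt T/\ell_k$. Let $\sigma=\sqrt{T\epsilon}$, so that $1\le\sigma=\mathcal O(1)$, and put $\ell=\min\{1,\sigma\ell_k\}\in[\sqrt\epsilon,1]$. Then $\ell\le\sigma\ell_k$ and $\omega(\ell_k)\le\omega(\ell)$, so
$$\frac{\sqrt T}{\ell_k}\min\{n,T\omega(\ell_k)^2\}\le\sigma^4Q(\ell)\le\sigma^4Q_\omega(n,\epsilon).$$
This proves the inner bound. The outer count contains only the first part, with $m$ in place of $n$.

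At time $t$, it suffices to store the iterates and estimates with indices $t,t^-,(t^-)^-,\dots,0$. This list has at most $J+1$ entries, and it contains $(t+1)^-$ and all subsequent entries of the list for $t+1$. ∎

### B.5 Proofs of Corollaries 1–3

**Corollary 1.** If $n\le1/\epsilon$, the scale $\ell=\sqrt{n\epsilon}$ is admissible and gives $Q_\omega\ge\sqrt n/\epsilon\ge n$. Theorems 1 and 2 then give the two bounds.

For the moduli in Table 1, $Q(\ell)$ is maximized at the following scales:

- $\ell=\max\{\sqrt\epsilon,\sqrt{n\epsilon}/\Lambda\}$ in the $\Lambda$-Lipschitz case;
- $\ell=\max\{\sqrt\epsilon,(n\epsilon)^{1/(2\nu)}\}$ for $\nu\ge1/2$;
- $\ell=\sqrt\epsilon$ for $\nu\le1/2$ and for $\omega\equiv1$.

Substitution gives the entries. The last row has no logarithm by Corollary 2. ∎

**Corollary 2.** Theorem 1 with $\ell=\sqrt\epsilon$ gives $\Omega(n/\epsilon)$. Lemma 2 with $\rho=\rho_0$ and $\beta^t=\zeta^t=0$ shows that $\mathcal O(1/\epsilon)$ full-batch iterations suffice. ∎

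**Corollary 3.** Theorem 1 with $\ell=\epsilon^{1/4}$ gives $Q(\ell)=\epsilon^{\nu/2-7/4}$. Its ratios to $\sqrt N/\epsilon$ and $N^{2/3}/\epsilon$ have orders $\epsilon^{-(1-\nu)/4}$ and $\epsilon^{-(1-2\nu)/12}$. The additive term $N=\mathcal O(1/\epsilon)$ is dominated in both cases. ∎

### B.6 Proof of Theorem 3

The estimator is unbiased, so Lemma 2 applies with $\beta^t=0$. Put
$$\sigma_t^2=\mathbb E_t\|\zeta^t\|^2,\qquad S^t=\|z^t-w^t\|^2+\|z^t-w'^t\|^2.$$

**STEP 1: Bound the variance.** Since $\omega(\ell)\le\ell$, inequalities (2) and (3) give $\sigma_t^2\le C(S^t+R^t)$. For $\rho_1$ small enough, (4) becomes
$$\mathbb E_t\mathcal L^{t+1}\le\mathcal L^t-c_0\rho R^t+C_1\rho^2S^t\tag{13}$$
with constants $c_0,C_1>0$ that do not depend on $\rho_1$.

**STEP 2: Bound the distance to the snapshots.** The refresh is independent of the sampled indices. Using $\theta\le1$ and Young's inequality with parameter $1/(2n)$,
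$$\begin{aligned}
\mathbb E_t\|z^{t+1}-w^{t+1}\|^2&=\tfrac1n\mathbb E_t\|z^{t+1}-z^t\|^2+(1-\tfrac1n)\mathbb E_t\|z^{t+1}-w^t\|^2\\
&\le(1-\tfrac1{2n})\|z^t-w^t\|^2+3n\rho^2\|D(z^t)\|^2+\rho^2\sigma_t^2.
\end{aligned}$$
The same inequality holds for $w'$, with $m$ in place of $n$. Since $\rho^2\le\rho_1^2/N$, for small $\rho_1$ we obtain
$$\mathbb E_tS^{t+1}\le(1-\tfrac1{4N})S^t+C_2N\rho^2R^t,\tag{14}$$
where $C_2$ does not depend on $\rho_1$.

**STEP 3: Combine the bounds.** Let $\kappa=8C_1N\rho^2$ and $\mathcal M^t=\mathcal L^t+\kappa S^t$. Choose $\rho_1$ so that also
$$8C_1C_2N^2\rho^3=8C_1C_2\rho_1^3\le c_0/2.$$
Then (13) and (14) give
$$\mathbb E_t\mathcal M^{t+1}\le\mathcal M^t-\frac{c_0\rho}2R^t-\frac\kappa{8N}S^t.\tag{15}$$
We have $\mathcal M^t\ge0$ and $\mathcal M^0=\mathcal L^0\le C\Delta$. Summing (15) proves the first claim.

Under the Polyak–Łojasiewicz inequality, $R^t\ge c\min\{1,\mu_\Phi\}\mathcal L^t$. Hence (15) implies
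$$\mathbb E_t\mathcal M^{t+1}\le\big(1-c\min\{\mu_\Phi N^{-2/3},N^{-1}\}\big)\mathcal M^t.$$
Iterating, and using $\Phi(x^T)-\Phi^{\inf}\le\mathcal M^T$, proves the second claim. ∎
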